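\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\IND}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\proof}{\noindent\textbf{Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\sc\Large Necessary and sufficient conditions for universal\\[1mm]
consistency of kernel-based sequential prediction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The kernel-based strategy of Biau, Bleakley, Gy\"orfi and Ottucs\'ak
predicts a time series by an exponentially weighted mixture of truncated
moving-window estimates. It is known to be universally consistent for stationary
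ergodic processes with finite fourth moment, when the learning rate is
$\eta_n=n^{-1/2}$ and the truncation level is $\beta_n=n^\delta$ with
$\delta<1/8$. Under mild monotonicity assumptions on $\eta_n$ and $\beta_n$, we
determine exactly when the strategy is consistent for every choice of prior
weights and radii. For stationary ergodic processes with a finite moment of order
$p\ge2$, the condition is that $n\eta_n\to\infty$ and that
$\eta_n\min\{\beta_n^2,n^{2/p}\}$ is bounded. With $\eta_n=n^{-1/2}$, a second
moment therefore suffices if $\delta\le1/4$, while for $\delta>1/4$ a fourth
moment suffices and no lower moment does. For unbounded deterministic sequences
whose block distributions and mean square converge, the corresponding exact
condition is $n\eta_n\to\infty$ and $\limsup\eta_n\beta_n^2\le1/2$.
\end{abstract}

\section{Introduction}

A long-standing aim of nonparametric time series analysis is to forecast without
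a model and without mixing assumptions. One of the most practical ways of doing so
is to run many local averaging estimates side by side and to weight them by their
past errors. For unbounded data, the guarantees for such methods involve a moment
condition, a learning rate and a truncation level. This paper finds the exact
relation that these three must satisfy for the moving-window method.

The setting is as follows. At time $n=1,2,\ldots$, a predictor has seen the side
information $x_1^n=(x_1,\ldots,x_n)\in(\R^d)^n$ and the real responses
$y_1^{n-1}$, and has to forecast $y_n$. A strategy is a sequence $g=\{g_n\}$ of
measurable functions $g_n:(\R^d)^n\times\R^{n-1}\to\R$, and it is judged by
\[
L_n(g)=\frac1n\sum_{t=1}^n\big(g_t(x_1^t,y_1^{t-1})-y_t\big)^2 .
\]
For a stationary process $\{(X_n,Y_n)\}_{-\infty}^\infty$ with
$\E Y_0^2<\infty$, put
\[
L^*=\E\Big\{\big(Y_0-\E\{Y_0\mid X_{-\infty}^0,Y_{-\infty}^{-1}\}\big)^2\Big\}.
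\]
Algoet \cite{Alg94} showed that, if the data come from such a process and the
process is ergodic, then every strategy satisfies
\begin{equation}\label{lower}
\liminf_{n\to\infty}L_n(g)\ge L^*\quad\text{almost surely}.
\end{equation}

\begin{defi}
A strategy $g$ is universally consistent for a class $\mathcal C$ of stationary
ergodic processes if $L_n(g)\to L^*$ almost surely under every member of
$\mathcal C$.
\end{defi}

For bounded processes, universally consistent strategies go back to Algoet
\cite{Alg92} and Morvai, Yakowitz and Gy\"orfi \cite{MYG}. Strategies based on
the aggregation of experts (see Cesa-Bianchi and Lugosi \cite{CBL}) were proposed
by Gy\"orfi and Lugosi \cite{GL} and Nobel \cite{Nob}. Gy\"orfi and Ottucs\'ak
\cite{GO} treated histogram experts under the condition $\E Y_0^4<\infty$. Our
starting point is Theorem 2.2 of Biau, Bleakley, Gy\"orfi and Ottucs\'ak
\cite{BBGO}. It states that a mixture of moving-window experts is universally
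consistent under the same condition, for any prior weights and any radii tending
to zero, if the learning rate is $n^{-1/2}$ and the truncation level is
$n^\delta$ with $0<\delta<1/8$.

It has since become known that a second moment is enough for some other
procedures. Morvai and Weiss \cite{MW} proved this for a scheme built on
recurrence times, without side information. Blanchard and Jaillet \cite{BJ}
obtained it for randomized rules that compete with fixed functions of the side
information. Felber, Jones, Kohler and Walk \cite{FJKW} proved mean square
consistency of aggregated estimates in the related static forecasting problem.
For bounded deterministic sequences, Vovk \cite{Vovk} and Gaillard and Baudin
\cite{GB} constructed strategies that compete with continuous or Lipschitz
predictors. The latter authors report that they could not give a finite-time
deterministic analysis of kernel experts. These works give sufficient conditions
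for their own procedures. To our knowledge, no necessary condition was available
for the strategy of \cite{BBGO}, nor any guarantee for it on individual
sequences.

Our purpose is to replace the theorem of \cite{BBGO} by two equivalences. In
Section 2.1 we characterize the monotone tunings and the moment conditions under
which its conclusion holds. In particular, the strategy of \cite{BBGO}, without
any change, needs only a second moment. In Section 2.2 we show that beyond the
threshold the loss can be unbounded on a noiseless process, even with the
customary priors and radii. In Section 2.3 we remove the probabilistic
assumptions and find the exact threshold for deterministic sequences with
convergent statistics. It turns out to be strictly more demanding. All results are
asymptotic and concern the moving-window kernel. Section 3 contains the proofs.

\section{Universally consistent prediction strategies}

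\subsection{Kernel-based prediction strategy}

We recall the strategy of \cite{BBGO}, leaving its tuning free. A \emph{design}
consists of a probability distribution $\{q_{k,\ell}\}$ on the pairs of positive
integers, with all $q_{k,\ell}>0$, and of positive radii $r_{k,\ell}$ and
$r'_{k,\ell}$ that tend to $0$ as $\ell\to\infty$ for each $k$. A \emph{tuning}
consists of learning rates $\eta_n>0$ and truncation levels
$\beta_n\in[1,\infty]$. We assume throughout that
\begin{equation}\label{mono}
\eta_n\text{ is nonincreasing},\qquad
n\eta_n\text{ and }\beta_n\text{ are nondecreasing},\qquad \beta_n\to\infty .
\end{equation}
With $\|\cdot\|$ the Euclidean norm, the window of expert $(k,\ell)$ at time $n$
is
\[
J_n^{(k,\ell)}=\big\{k<t<n:\ \|x_{t-k}^t-x_{n-k}^n\|\le r_{k,\ell},\
\|y_{t-k}^{t-1}-y_{n-k}^{n-1}\|\le r'_{k,\ell}\big\}.
\]
Let $T_a(y)=\max\{-a,\min\{y,a\}\}$. The expert predicts
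\[
h_n^{(k,\ell)}=T_{\min\{\beta_n,\ell\}}
\bigg(\frac1{|J_n^{(k,\ell)}|}\sum_{t\in J_n^{(k,\ell)}}y_t\bigg),
\]
or $0$ if its window is empty. The strategy is
\[
g_n=\sum_{k,\ell}p_{k,\ell,n}\,h_n^{(k,\ell)},\qquad
p_{k,\ell,n}=\frac{q_{k,\ell}\,e^{-\eta_n(n-1)L_{n-1}(h^{(k,\ell)})}}
{\sum_{i,j}q_{i,j}\,e^{-\eta_n(n-1)L_{n-1}(h^{(i,j)})}} .
\]

Let $\Phi$ be an increasing bijection of $[0,\infty)$ with $\Phi(y)\ge y^2$ for
all large $y$. Denote by $\mathcal C_\Phi$ the class of stationary ergodic
processes with $\E\Phi(|Y_0|)<\infty$, and set
\[
b_n=\min\{\beta_n,\Phi^{-1}(n)\}.
\]
No condition is placed on the side information.

\begin{theo}\label{main}
Assume \eqref{mono}. The strategy $g$ is universally consistent for
$\mathcal C_\Phi$, whatever the design, if and only if
\begin{equation}\label{cond}
n\eta_n\to\infty\qquad\text{and}\qquad\sup_n\eta_nb_n^2<\infty .
\end{equation}
\end{theo}

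\begin{cor}\label{power}
Let $\eta_n=n^{-a}$ with $0\le a\le1$, let $\beta_n=n^\delta$ with $\delta>0$,
and let $p\ge2$. The strategy is universally consistent for the stationary
ergodic processes with $\E|Y_0|^p<\infty$, whatever the design, if and only if
\[
a<1\qquad\text{and}\qquad\min\{\delta,1/p\}\le a/2 .
\]
\end{cor}

For $a=1/2$, the theorem of \cite{BBGO} asks for $\delta<1/8$ \emph{and} $p=4$.
The exact requirement is $\delta\le1/4$ \emph{or} $p\ge4$. When $\delta>1/4$,
Theorem \ref{main} also shows that $y^4$ cannot be replaced by any
$\Phi(y)=o(y^4)$, such as one that grows like $y^4/\ln y$.

\subsection{Inconsistency beyond the threshold}

The necessity in Theorem \ref{main} asserts failure for some design. The next
result shows that this design need not be artificial. Its assumptions involve only
the experts with $k=1$.

\begin{theo}\label{fail}
Assume \eqref{mono}, $n\eta_n\to\infty$ and $\sup_n\eta_nb_n^2=\infty$. Suppose
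that $r_{1,\ell}$ is strictly decreasing in $\ell$ and that there are integers
$0=\ell_0<\ell_1<\cdots$ such that
\begin{itemize}
\item[(a)] the radii $\rho_i=r_{1,\ell_i}$, $i\ge1$, satisfy
$\rho_{i+1}\le\rho_i/2$;
\item[(b)] the masses $Q_i=\sum_{\ell_{i-1}<\ell\le\ell_i}q_{1,\ell}$ satisfy
$A:=\sup_i|\ln(Q_{i+1}/Q_i)|<\infty$;
\item[(c)] for each $\eps>0$, $\ell_{\lceil\eps n\eta_n\rceil}\ge n$ for all
large $n$.
\end{itemize}
Then $\mathcal C_\Phi$ contains a process for which $Y_n$ is a function of $X_n$,
so that $L^*=0$, and
\[
\limsup_{n\to\infty}L_n(g)=\infty\quad\text{almost surely}.
\]
\end{theo}

\begin{rem}\label{designs}
If $n\eta_n/\ln n\to\infty$, then (a)--(c) hold, with $\ell_i=2^i$, when
$r_{1,\ell}=1/\ell$ or $2^{-\ell}$ and $q_{1,\ell}$ is proportional to
$\ell^{-s}$ with $s>1$. If only $n\eta_n\to\infty$, a suitable design still
exists. Take $r_{1,\ell}=1/\ell$, choose $\ell_i\ge2\ell_{i-1}$ so large that
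$\ell_i\ge n$ whenever $n\eta_n\le i^2$, and choose the prior with
$Q_i=2^{-i-1}$.
\end{rem}

The failure arises because a single large response can mislead of the order of
$n\eta_n$ experts in turn, each at the moment when it carries a fixed fraction of
the weight.

\subsection{Prediction of individual sequences}

\begin{defi}\label{typ}
A sequence $(x_1,y_1),(x_2,y_2),\ldots$ is typical for a stationary, not
necessarily ergodic, process with $\E Y_0^2<\infty$ if
$n^{-1}\sum_{t\le n}y_t^2\to\E Y_0^2$ and, for each $k$, the empirical
distribution of the blocks $(x_{t-k}^t,y_{t-k}^t)$, $k<t\le n$, converges weakly
to the law of $(X_{-k}^0,Y_{-k}^0)$.
\end{defi}

By the ergodic theorem, almost every trajectory of a square integrable stationary
process is typical for its ergodic component. A typical sequence stays typical if
errors tending to zero are added to it. It also stays typical if it is altered on
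a set of times of density zero, provided that the new responses up to time $n$
have sum of squares $o(n)$.

\begin{theo}\label{indiv}
Assume \eqref{mono}. The inequality
\[
\limsup_{n\to\infty}L_n(g)\le L^*
\]
holds for every design, every stationary process with $\E Y_0^2<\infty$ and every
sequence typical for that process, if and only if
\begin{equation}\label{cond2}
n\eta_n\to\infty\qquad\text{and}\qquad
\limsup_{n\to\infty}\eta_n\beta_n^2\le\frac12 .
\end{equation}
\end{theo}

For $\eta_n=n^{-1/2}$ and $\beta_n=n^\delta$, condition \eqref{cond2} reads
$\delta<1/4$. At $\delta=1/4$ the strategy is almost surely consistent for every
square integrable stationary ergodic process, yet for some design it fails on a
typical sequence.

\begin{rem}[{\sc Dispensing with $\beta_n$}]\label{data}
If $\beta_n\equiv\infty$ and $\Phi(y)=y^2$, no deterministic learning rate
satisfies \eqref{cond}. However, with $\beta_n\equiv\infty$ and the
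data-dependent rate $\eta_n=(\sqrt n+2\max_{t<n}y_t^2)^{-1}$, we have
$\limsup L_n(g)\le L^*$ on every typical sequence. This is checked at the end of
Section 3.2.
\end{rem}

\section{Proofs}

\subsection{Four lemmas}

We index the experts by $i=(k,\ell)$ and write $h_t^i$ and $g_t$ for the
predictions at time $t$. The \emph{mix loss} is
\[
\lambda_t=-\frac1{\eta_t}\ln\sum_ip_{i,t}\,e^{-\eta_t(h_t^i-y_t)^2}\ \ge0 .
\]
The first lemma is known (see also \cite{RE,Vovk}).

\begin{lem}[Kalnishkan and Vyugin \cite{KV}]\label{mix}
If $\eta_t$ is nonincreasing, then for all $n$ and $i$,
\[
\frac1n\sum_{t=1}^n\lambda_t\le L_n(h^i)+\frac{\ln(1/q_i)}{n\eta_n}.
\]
\end{lem}

\proof Put $F_t(\eta)=-\eta^{-1}\ln\sum_iq_ie^{-\eta tL_t(h^i)}$ and $F_0=0$. By
the inequality between power means, $F_t$ is nonincreasing in $\eta$. Hence
$\lambda_t=F_t(\eta_t)-F_{t-1}(\eta_t)\le F_t(\eta_t)-F_{t-1}(\eta_{t-1})$. Sum
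over $t$, and keep only the term $i$ in $F_n(\eta_n)$. \qed

The first assertion of the next lemma is the classical exp-concavity of the
squared loss \cite{CBL}. The second removes the factor $2R^2$ when the mixture
itself is accurate, even if some experts are not.

\begin{lem}\label{tangent}
Let $R\ge1/\sqrt2$ and suppose that $\sqrt{\eta_t}\,|h_t^i-y_t|\le R$ for all
$i$. Then
\begin{itemize}
\item[(i)] $(g_t-y_t)^2\le2R^2\lambda_t$;
\item[(ii)] if also $\sqrt{\eta_t}\,|g_t-y_t|\le1/(8R)$, then
$(g_t-y_t)^2\le\lambda_t$.
\end{itemize}
\end{lem}

\proof Let $u_i=\sqrt{\eta_t}(h_t^i-y_t)$ and $\bar u=\sum_ip_{i,t}u_i$. The
function $e^{-u^2/(2R^2)}$ is concave on $[-R,R]$ and is at least $e^{-u^2}$. So
$e^{-\bar u^2/(2R^2)}\ge\sum_ip_{i,t}e^{-u_i^2}=e^{-\eta_t\lambda_t}$, which is
(i).

For (ii), let $\tau(u)=e^{-\bar u^2}(1-2\bar u(u-\bar u))$ be the tangent to
$e^{-u^2}$ at $\bar u$. On $[-1/\sqrt2,1/\sqrt2]$, which contains $\bar u$,
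concavity gives $\tau(u)\ge e^{-u^2}$. For $1/\sqrt2\le|u|\le R$,
\[
\tau(u)\ge\tfrac34e^{-1/32}>e^{-1/2}\ge e^{-u^2}.
\]
Thus $e^{-\eta_t\lambda_t}\le\sum_ip_{i,t}\tau(u_i)=e^{-\bar u^2}$. \qed

Weak convergence says nothing about observations near the boundary of a window.
The following lemma will show that small windows have negligible boundaries.

\begin{lem}\label{sphere}
Let $\nu$ be a Borel probability measure on $\R^m$ and let $\eps>0$. There is a
Borel set $E$ with $\nu(E)>1-\eps$ such that, for all but finitely many $r>0$,
\[
(\nu\otimes\nu)\{(x,x')\in E\times E:\ \|x-x'\|=r\}=0 .
\]
\end{lem}

\proof Transport $\nu$ to $\R^{m+1}$ by $x\mapsto(x,\|x\|^2)$. The squared
distance becomes $F((x,s),(x',s'))=s+s'-2\langle x,x'\rangle$, which is affine in
each argument separately.

For $j=0,1,\ldots,m+1$ in turn, remove all $j$-dimensional affine subspaces that
have positive mass under what remains of the measure. At step $j$ the remaining
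measure vanishes on subspaces of lower dimension, so only countably many subspaces
are removed. We obtain a countable decomposition into restrictions $\nu_i$ to
disjoint Borel sets, where $\nu_i$ is carried by an affine subspace $V_i$ and
vanishes on its proper affine subspaces.

Suppose that $(\nu_i\otimes\nu_j)\{F=r^2\}>0$. For a set of $a\in V_i$ of
positive $\nu_i$-measure, the affine subspace $\{b\in V_j:F(a,b)=r^2\}$ has
positive $\nu_j$-measure and so equals $V_j$. The points $a\in V_i$ with
$F(a,\cdot)\equiv r^2$ on $V_j$ form an affine subspace of positive
$\nu_i$-measure, which must be $V_i$. Hence each pair $(i,j)$ accounts for at most
one $r$. Take for $E$ the preimage of a sufficiently large finite union of the
pieces. \qed

For a typical sequence, weak convergence and convergence of the second moment give
\begin{equation}\label{ui}
\lim_{a\to\infty}\limsup_{n\to\infty}
\frac1n\sum_{t=1}^ny_t^2\IND_{\{|y_t|>a\}}=0 .
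\end{equation}

\begin{lem}\label{experts}
For every design and every typical sequence,
\[
\inf_{k,\ell}\ \limsup_{n\to\infty}L_n(h^{(k,\ell)})\le L^* .
\]
\end{lem}

\proof Fix $k$. Put $z_t=(x_{t-k}^t,y_{t-k}^{t-1})$ and
$Z=(X_{-k}^0,Y_{-k}^{-1})$, and let $\mu$ be the law of $Z$ and
$\psi(Z)=\E\{Y_0\mid Z\}$. Given $\eps>0$, choose a continuous function $f$ with
compact support such that $\|\psi-f\|_{L^2(\mu)}\le\eps$. Set $e_t=y_t-f(z_t)$
and $e=Y_0-f(Z)$, and consider $\ell\ge\sup|f|$.

Let $W(z)$ be the product of the two closed balls of radii $r_{k,\ell}$ and
$r'_{k,\ell}$ centered at the components of $z$. Write $W^\circ(z)$ for its
interior and $\partial W(z)$ for its boundary. For a random variable $\xi\ge0$
and $z$ in the support of $\mu$, define
\[
M[\xi](z)=\frac{\E\{\xi\,\IND_{\{Z\in W(z)\}}\}}{\mu(W^\circ(z))},\qquad
\omega_\ell(z)=\frac{\mu(\partial W(z))}{\mu(W(z))}.
\]

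\emph{Step 1: two integral bounds.} We use the covering argument of Devroye and
Wagner \cite{DW}. Each $W(z')$ is covered by $c_k$ products $C$ of closed balls
with radii $r_{k,\ell}/3$ and $r'_{k,\ell}/3$, where $c_k$ depends only on $k$
and $d$. If $z\in C$ then $C\subset W^\circ(z)$, so
$\int_C\mu(dz)/\mu(W^\circ(z))\le1$. Since $z'\in W(z)$ if and only if
$z\in W(z')$, Fubini's theorem gives
\begin{equation}\label{cover}
\int M[\xi]\,d\mu\le c_k\,\E\xi .
\end{equation}
Apply Lemma \ref{sphere} to the two components of $Z$. We get a product set $E$,
with $\mu(E^c)$ as small as we wish, such that for all large $\ell$ we have
$\mu(\partial W(z)\cap E)=0$ for $\mu$-almost all $z\in E$. At such points
$\omega_\ell\le M[\IND_{\{Z\notin E\}}]$. Thus
$\int\omega_\ell\,d\mu\le(1+c_k)\mu(E^c)$ for large $\ell$, and since
$\omega_\ell\le1$,
\begin{equation}\label{bdry}
\lim_{\ell\to\infty}\|\omega_\ell\|_{L^2(\mu)}=0 .
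\end{equation}

\emph{Step 2: moving centers.} Let $H_t(z)$ be the truncated average that the
expert would output at time $t$ if its window were centered at $z$, so that
$h_t^{(k,\ell)}=H_t(z_t)$. Let $\Delta_m\le2\ell$ be the least upper
semicontinuous majorant of $\sup_{t\ge m}|H_t-f|$. As $m\to\infty$, it decreases
to
\[
\Delta(z)=\limsup_{t\to\infty,\ z'\to z}|H_t(z')-f(z')| .
\]
The portmanteau theorem applied to $\Delta_m^2$, followed by $m\to\infty$, yields
\begin{equation}\label{port}
\limsup_{n\to\infty}\frac1n\sum_{t=k+1}^n\big(h_t^{(k,\ell)}-f(z_t)\big)^2
\le\int\Delta^2\,d\mu .
\end{equation}

\emph{Step 3: a bound on $\Delta$.} Fix $z$ in the support of $\mu$, and take
times $t\to\infty$ and centers $z'_t\to z$ along which $\Delta(z)$ is attained.
The empirical distributions of $(z_s,e_s)$, $k<s<t$, converge weakly to the law
$\Gamma$ of $(Z,e)$. Their restrictions to $W(z'_t)\times\R$ are tight, so along a
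subsequence they converge weakly to some measure $\Gamma'$. Testing against
nonnegative continuous functions shows that $\Gamma'\le\Gamma$, that
$\Gamma'=\Gamma$ on $W^\circ(z)\times\R$, and that $\Gamma'$ vanishes outside
$W(z)\times\R$. Its density with respect to $\Gamma$ is therefore a random
variable $\theta$ with
\[
\IND_{\{Z\in W^\circ(z)\}}\le\theta\le\IND_{\{Z\in W(z)\}}.
\]
In particular the windows are eventually nonempty. By \eqref{ui}, the average of
the $e_s$ over the window converges to $\E\{\theta e\}/\E\theta$. Truncation at a
level at least $\sup|f|$ does not increase the distance to $f(z'_t)$. Hence
\[
\Delta(z)\le\alpha_\ell+\frac{|\E\{\theta e\}|}{\E\theta},\qquad
\alpha_\ell=\sup_{z_1}\sup_{z_2\in W(z_1)}|f(z_1)-f(z_2)|,
\]
and $\alpha_\ell\to0$ by uniform continuity.

Fix $a>0$ and split $\E\{\theta e\}$ over three events: $Z\in W^\circ(z)$, where
$\theta=1$ and $e$ may be replaced by $(\psi-f)(Z)$; $Z\in\partial W(z)$ and
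$|e|>a$; and $Z\in\partial W(z)$ and $|e|\le a$. We apply the Cauchy--Schwarz
inequality to the first two parts. For the third, note that
$\E\{\theta\IND_{\{Z\in\partial W(z)\}}\}/\E\theta\le\omega_\ell(z)$. This gives
\[
\Delta\le\alpha_\ell+\sqrt{M[(\psi-f)^2(Z)]}
+\sqrt{M[e^2\IND_{\{|e|>a\}}]}+a\,\omega_\ell .
\]
Use \eqref{cover} and \eqref{bdry}, letting first $\ell\to\infty$ and then
$a\to\infty$. We get
$\limsup_\ell\|\Delta\|_{L^2(\mu)}\le\sqrt{c_k}\,\eps$.

\emph{Step 4.} By \eqref{ui}, $n^{-1}\sum_{k<t\le n}e_t^2\to\E e^2$. With
\eqref{port} and Minkowski's inequality, it follows that
\[
\limsup_{\ell\to\infty}\limsup_{n\to\infty}L_n(h^{(k,\ell)})^{1/2}
\le\big(\E(Y_0-\psi(Z))^2\big)^{1/2}+(1+\sqrt{c_k})\eps .
\]
Let $\eps\to0$. As $k\to\infty$, $\E(Y_0-\psi(Z))^2\to L^*$ by the martingale
convergence theorem. \qed

\subsection{Sufficiency in Theorems \ref{main} and \ref{indiv}}

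Each of \eqref{cond} and \eqref{cond2} implies $\eta_n\to0$ and
$n\eta_n\to\infty$. Consider a typical sequence. By Lemmas \ref{mix} and
\ref{experts},
\begin{equation}\label{mixstar}
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\lambda_t\le L^* .
\end{equation}
All predictions at time $t$ are bounded in absolute value by
$B_t=\min\{\beta_t,\max_{s<t}|y_s|\}$. Suppose that $R\ge1/\sqrt2$ and
$0<\gamma\le1/(16R)$ satisfy
\begin{equation}\label{range}
\sqrt{\eta_t}\,B_t\le R-\gamma\quad\text{for all }t\ge t_0 .
\end{equation}
Call $t$ \emph{regular} if $t\ge t_0$ and $\sqrt{\eta_t}\,|y_t|\le\gamma$. Lemma
\ref{tangent} applies at regular times. At any other time $t\ge t_0$ we have
$|y_t|>\gamma/\sqrt{\eta_t}$ and $|g_t-y_t|\le(R/\gamma)|y_t|$. Since
$\eta_t\to0$, \eqref{ui} gives
\begin{equation}\label{irreg}
\sum_{t\le n,\ t\text{ not regular}}(g_t-y_t)^2=o(n).
\end{equation}
Lemma \ref{tangent}(i) and \eqref{mixstar} now show that
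\begin{equation}\label{factor}
\limsup_{n\to\infty}L_n(g)\le2R^2L^* .
\end{equation}

\medskip\noindent\textbf{Proof of sufficiency in Theorem \ref{indiv}.} Under
\eqref{cond2}, condition \eqref{range} holds for every $R>1/\sqrt2$ and all small
$\gamma$. Let $R\downarrow1/\sqrt2$ in \eqref{factor}. \qed

\noindent\textbf{Proof of sufficiency in Theorem \ref{main}.} We will apply
\eqref{lower} to an unbounded strategy, so we first verify it in that generality.
Let $\tilde g$ be any strategy, let $a>0$, and put
$m_t=\E\{T_a(Y_t)\mid X_{-\infty}^t,Y_{-\infty}^{t-1}\}$. Then
\begin{align*}
(\tilde g_t-Y_t)^2&\ge(T_a(\tilde g_t)-T_a(Y_t))^2\\
&\ge(m_t-T_a(Y_t))^2+2(T_a(\tilde g_t)-m_t)(m_t-T_a(Y_t)).
\end{align*}
The last term is a bounded martingale difference. Hence
$\liminf L_n(\tilde g)\ge\E(m_0-T_a(Y_0))^2$ almost surely, and the right-hand
side tends to $L^*$ as $a\to\infty$.

Now take a process in $\mathcal C_\Phi$. Almost every trajectory is typical. By
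the Borel--Cantelli lemma, $\Phi(|Y_t|)\le t$ for all large $t$, and therefore
$B_t\le b_t$ for all large $t$, almost surely. By \eqref{cond}, condition
\eqref{range} holds with deterministic $R$ and $\gamma$. Define
\[
D=\{t:\sqrt{\eta_t}\,|g_t|>\gamma\},\qquad \tilde g_t=g_t\IND_{\{t\notin D\}} .
\]
Membership of $t$ in $D$ is known before $Y_t$ is seen, so $\tilde g$ is a
prediction strategy. Put
\[
U_n=\frac1n\sum_{t\le n,\ t\notin D}(g_t-Y_t)^2,\qquad
V_n=\frac1n\sum_{t\le n,\ t\in D}(g_t-Y_t)^2 .
\]
At a regular time outside $D$ we have
$\sqrt{\eta_t}\,|g_t-Y_t|\le2\gamma\le1/(8R)$, so Lemma \ref{tangent}(ii)
applies. At regular times in $D$ we use part (i). With \eqref{mixstar} and
\eqref{irreg}, this gives
\begin{equation}\label{UV}
\limsup_{n\to\infty}\Big(U_n+\frac{V_n}{2R^2}\Big)\le L^* .
\end{equation}
By \eqref{factor}, $n^{-1}\sum_{t\le n}g_t^2$ is bounded. On $D$ we have
$g_t^2>\gamma^2/\eta_t\to\infty$, so $D$ has density zero. By \eqref{ui},
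$\sum_{t\le n,\,t\in D}Y_t^2=o(n)$, and thus $L_n(\tilde g)=U_n+o(1)$. The lower
bound \eqref{lower} for $\tilde g$ yields $\liminf U_n\ge L^*$. Together with
\eqref{UV}, this forces $U_n\to L^*$ and $V_n\to0$. Hence
$L_n(g)=U_n+V_n\to L^*$ almost surely. \qed

The argument for Theorem \ref{indiv} concerns one sequence at a time. Of the
learning rate it uses only that $\eta_n\downarrow0$, $n\eta_n\to\infty$ and
$\limsup\eta_nB_n^2\le1/2$. The rate in Remark \ref{data} has these properties,
because \eqref{ui} implies $\max_{t<n}y_t^2=o(n)$.

\subsection{Proof of Theorem \ref{fail}}

We take $d=1$; for larger $d$, use the first coordinate axis. The process will be
a random concatenation of finite words $w_1,w_2,\ldots$, whose letters are pairs
$(x,y)$. Rare long excursions of a countable Markov chain are a standard source of
counterexamples in this field \cite{Rya,GMY}. What matters here is the content of
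the words.

Let $w_1$ be the single letter $(0,0)$, and put $H_1=1$. Let $j\ge2$, and suppose
that $w_1,\ldots,w_{j-1}$ have been defined, with nonnegative responses and with
$y$ a function of $x$ among their letters. For an integer $n=n_j>H_{j-1}$, to be
chosen later, set
\[
H=H_j=j^5n,\qquad S=\Big\lceil\frac{2A+1}{\eta_H}\Big\rceil,\qquad
N=\Big\lfloor\frac n{48S}\Big\rfloor .
\]
By \eqref{mono}, $\eta_H\ge\eta_n/j^5$ and $S\le(2A+1+\eta_1)j^5/\eta_n$. So there
is $\eps_j>0$, independent of $n$, with $N\ge\eps_jn\eta_n$ for all large $n$. By
(c), for large $n$ we also have $\ell_N\ge n\ge b_n$.

\medskip\noindent\emph{Step 1: the word $w_j$.} A \emph{visit} to a site $c\in\R$,
with offset $u\in[0,\rho_1]$ and response $v$, is the string
\[
(a,0),\ (0,0),\ (c+u,v),
\]
where $a$ is a marker used for this visit only. Let
$r=\sup\{r_{k,\ell}:k\le H,\ \ell\ge1\}$, which is finite. All sites and markers
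of $w_j$ are chosen at distance more than $3r$ from each other and from the
$x$-values of the earlier words. For $v\in\{0,1\}$, an \emph{$(i,v)$-test}
consists of two visits to a new site. The first has offset $0$ and response $1$,
and the second has offset $\rho_i$ and response $v$. The word $w_j$ has three
parts.
\begin{enumerate}
\item For each $i=1,\ldots,3N-1$, it contains $S$ tests of type $(i,1)$.
\item Next comes a visit to a new site $c^*$, with offset $0$ and response $b_n$.
\item Then, for $i=1,\ldots,2N$ in turn, there is a visit to $c^*$ with offset
$\rho_i$ and response $0$, followed by $2S$ tests of type $(i,0)$. We call the
last letter of this visit to $c^*$ the \emph{$i$-th query}.
\end{enumerate}
The length of $w_j$ is $6S(3N-1)+3+2N(3+12S)\le48SN\le n$. No offset is repeated
at a site, so $y$ remains a function of $x$.

\medskip\noindent\emph{Step 2: the losses of the experts.} Suppose that $w_j$
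occurs within the time interval $(n,H]$ and is preceded only by letters of
$w_1,\ldots,w_{j-1}$. Give expert $(1,\ell)$ the \emph{rank} $\kappa$ if
$\ell_{\kappa-1}<\ell\le\ell_\kappa$ and $\kappa<3N$. Give all other experts,
including those with $k\ge2$, the rank $3N$.

A block containing a marker of $w_j$ matches no earlier block. Hence all experts
predict $0$ at the first two letters of a visit, and those with $k\ge2$ also
predict $0$ at the third. At the third letter, the window of $(1,\ell)$ consists
of the earlier visits to the same site whose offsets are within $r_{1,\ell}$ of
the current one.

At the first visit to a site, all experts therefore suffer the same loss. At the
end of an $(i,v)$-test, ranks $\kappa\le i$ predict $1$ and ranks $\kappa>i$
predict $0$. At the $i$-th query, (a) shows that all earlier offsets are at
distance at least $\rho_i$, so ranks $\kappa>i$ predict $0$. For $i>N$, an expert
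of rank $i$ has radius in $[\rho_i,\rho_{i-1})$. Its window contains the offset
$0$, possibly the offset $\rho_{i-1}$, and nothing else. Since $\ell>\ell_N\ge b_n$
and $\beta_t\ge b_n$, truncation has no effect, and it predicts at least $b_n/2$.

Apart from the losses common to all experts, the loss of rank $\kappa$ inside
$w_j$ before the $i$-th query is at least
\[
S(\kappa-1)+2S\max\{i-\kappa,0\}=S(i-1)+S|\kappa-i| ,
\]
with equality for $\kappa=i$.

It remains to consider the time before $w_j$. Choose $i_0$ so that, for
$\ell>\ell_{i_0}$, the radius $r_{1,\ell}$ is smaller than every gap between the
$x$-values of $w_1,\ldots,w_{j-1}$, and $\ell$ exceeds all their responses. These
experts use only exact matches, and all make the same predictions. They can err
only at $t=1$, at the first occurrence of a pair $(x_{t-1},x_t)$, or while
$\beta_t$ is below the largest response. Their common loss before $w_j$ is thus at
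most a constant $C_0$. Neither $i_0$ nor $C_0$ depends on $n$.

\medskip\noindent\emph{Step 3: the loss of the mixture.} Take $n$ so large that
$N>i_0$. Let $N<i\le2N$, and let $t\le H$ be the time of the $i$-th query. Then
$\eta_tS\ge2A+1$. We measure weights relative to the total weight of rank $i$. By
(b) and Step 2, a rank $\kappa$ with $i_0<\kappa<3N$ has relative weight at most
\[
\frac{Q_\kappa}{Q_i}\,e^{-(2A+1)|\kappa-i|}\le e^{-|\kappa-i|}.
\]
The remaining ranks satisfy $|\kappa-i|\ge N-i_0$, and $Q_i\ge Q_1e^{-2AN}$. So
together they have relative weight at most
\[
Q_1^{-1}\exp\big\{2AN+\eta_1C_0-(2A+1)(N-i_0)\big\},
\]
which is at most $1$ for large $n$. The total relative weight is at most
$2+2/(e-1)<4$, so rank $i$ carries at least a quarter of the weight. All
predictions are nonnegative. Hence $g_t\ge b_n/8$, while $y_t=0$. Summing over the
$N$ values of $i$,
\begin{equation}\label{big}
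L_H(g)\ge\frac{Nb_n^2}{64H}\ge\frac{\eps_j}{64j^5}\,\eta_nb_n^2 .
\end{equation}
Since $\sup_n\eta_nb_n^2=\infty$, we can fix $n=n_j$ so that all the above
requirements hold and the right-hand side of \eqref{big} is at least $j$.

\medskip\noindent\emph{Step 4: the process.} Put $\pi_j=1/(j^2n_j)$ for $j\ge2$
and $\pi_1=1-\sum_{j\ge2}\pi_j>0$. Concatenate independent words, choosing $w_j$
with probability $\pi_j$. The mean word length lies between $1$ and $2$. The pair
formed by the current word and the position in it is an irreducible, positive
recurrent Markov chain. Let $(X_t,Y_t)$ be the current letter of its two-sided
stationary version. This process is stationary and ergodic, and $Y_t$ is a
function of $X_t$. Each position of $w_j$ has stationary probability at most
$\pi_j$, so
\[
\E\Phi(|Y_0|)\le\Phi(1)+\sum_{j\ge2}\pi_j\Phi(b_{n_j})
\le\Phi(1)+\sum_{j\ge2}j^{-2}<\infty .
\]

From time $1$ on, we see the end of some word followed by independent words. Among
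the latter, $w_j$ is one of the first $n_j$ with probability at most $j^{-2}$. It
is absent from the first $j^3n_j$ with probability at most $e^{-j}$. By Markov's
inequality, the first $j^3n_j$ words have total length above $H_j/2$ with
probability at most $4j^{-2}$. By the Borel--Cantelli lemma, almost surely, for
all large $j$ the first occurrence of $w_j$ lies within $(n_j,H_j]$. Since
$n_{j+1}>H_j$, for large $j$ it is preceded only by letters of
$w_1,\ldots,w_{j-1}$. Then \eqref{big} gives $L_{H_j}(g)\ge j$. \qed

\subsection{Necessity in Theorem \ref{main}}

If $n\eta_n\to\infty$ and $\sup_n\eta_nb_n^2=\infty$, apply Theorem \ref{fail}
with a design from Remark \ref{designs}. If $n\eta_n\not\to\infty$, then
$n\eta_n\le C$ for some $C$, by \eqref{mono}. Take any design. Let the $X_t$ be
independent and uniform on two points at distance $r_{1,1}/2$, and let $Y_t$ be
the indicator that $X_t$ is the second point. This process is bounded and has
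$L^*=0$. All predictions lie in $[0,1]$, so $p_{1,1,t}\ge q_{1,1}e^{-C}$. Expert
$(1,1)$ averages either all past responses or those that follow a given response,
so its prediction tends to $1/2$. Thus $g_t\ge q_{1,1}e^{-C}/3$ for large $t$,
whereas $Y_t=0$ half of the time. Hence $\liminf L_n(g)>0$ almost surely. \qed

\subsection{Necessity in Theorem \ref{indiv}}

If $n\eta_n\not\to\infty$ or $\eta_n\not\to0$, then \eqref{cond} fails for
$\Phi(y)=y^2$. The processes used in Section 3.4 then have typical trajectories
with $\limsup L_n(g)>L^*$. So assume that $n\eta_n\to\infty$, $\eta_n\to0$ and
$\limsup\eta_n\beta_n^2>1/2$, and again take $d=1$.

Fix $1/\sqrt2<u<v$ such that $\eta_n\beta_n^2\ge v^2$ for infinitely many $n$.
Only such $n$ are used below. Put
\[
\vartheta=\frac{e^{-u^2}}{e^{-u^2}+e^{-v^2}},\qquad
G=\Big(\frac{u+v}2\Big)^2+\big(\vartheta v+(1-\vartheta)u\big)^2 .
\]
The function $e^{-s^2}$ is strictly convex on $[u,v]$, so
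\[
e^{-G}<\frac{e^{-u^2}+e^{-v^2}}2\,
\big(\vartheta e^{-v^2}+(1-\vartheta)e^{-u^2}\big)=e^{-u^2-v^2}.
\]
We can therefore choose $c>0$, $\eps>0$ and an integer $j_0\ge1$ with
\begin{equation}\label{cG}
cG>1,\qquad c(u^2+v^2)+10cv^2/j_0\le1-2\eps .
\end{equation}

Let $\zeta_1,\zeta_2,\ldots$ be a sequence of signs in which every block of length
$k$ has limiting frequency $2^{-k}$. We construct a design, and a sequence typical
for the process in which $X_t=0$ and the $Y_t$ are independent symmetric signs.
For this process $L^*=1$. The construction runs in stages $j=j_0,j_0+1,\ldots$. At
the start of stage $j$, the sequence is defined up to some time $m$ and has
nonzero $x$-values. A finite set $I$ of experts has received prior weights and
radii, all radii being at most $1$, and a prior mass $\pi>0$ is still unassigned.
Initially $m=0$, $I$ is empty and $\pi=1$.

\medskip\noindent\emph{Step 1: two experts take the lead.} Choose
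$0<\rho\le1/(2j)$ so small that $2\rho\sqrt{k+1}\le r_{k,\ell}$ for all
$(k,\ell)\in I$, that distinct values among $x_1,\ldots,x_m$ differ by at least
$2\rho$, and that $|x_t|\ge3\rho$ for $t\le m$. For a large $n\ge2m$, set
\[
(x_t,y_t)=(\rho\zeta_t,\zeta_t),\qquad m<t\le n .
\]
Pick two \emph{special} experts $(j,\ell)$ and $(j,\ell+1)$ outside $I$, with
$\ell$ larger than $v/\sqrt{\eta_n}$ and than all $|y_t|$, $t\le n$. Give them the
radii $r=\rho$ and $r=6\rho/5$ respectively, and $r'=\rho$ for both. Give each the
prior weight $\pi(1-e^{-n\eta_n})/2$, which is at least $\pi/4$ for large $n$.
Asymptotic notation below refers to $n\to\infty$ with the earlier stages and
$\rho$ fixed.

Up to time $n$, the special experts use only exact matches of the $x$-blocks, and
they make the same predictions. After time $m+j$ they can err only at the first
occurrence of each sign pattern of length $j+1$ after time $m$. Their loss up to
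time $n$ is thus $O(1)$. For an expert $(k,\ell')\in I$, the window at time $t$
consists, up to boundedly many indices, of all $s<t$ with
$\zeta_{s-k}^{s-1}=\zeta_{t-k}^{t-1}$. Its predictions tend to $0$, and its loss
up to time $n$ is $n-o(n)$.

\medskip\noindent\emph{Step 2: the lead is spent.} A site is now a vector
$\mathbf c\in\R^{j+1}$. The coordinates of all sites are chosen at distance at
least $4$ from one another, from $0$, and from all earlier $x$-values. A visit
with offset $\mathbf o\in\R^{j+1}$ and response $y$ consists of $j+1$ letters,
with $x$-values $\mathbf c+\mathbf o$ and responses $(0,\ldots,0,y)$. Let
$\mathbf e_0,\ldots,\mathbf e_j$ be the standard basis. A site of type
$(\alpha,\alpha')$ first receives two \emph{preparatory} visits: one with offset
$0$ and response $\alpha$, and one with offset $\rho\mathbf e_0/2$ and response
$2\alpha'-\alpha$. It then receives $j$ \emph{queries}, which are visits with
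offsets $\rho\mathbf e_1,\ldots,\rho\mathbf e_j$ and response $0$. We use only the
types $(u,v)/\sqrt{\eta_n}$ and $(v,u)/\sqrt{\eta_n}$.

For a special expert, a letter of a visit can match only the same position in
earlier visits to the same site. These experts therefore incur no loss before the
last letter of a visit. At the ends of the two preparatory visits, both predict
$0$ and then $\alpha$. A query is at distance $\rho$ and $\sqrt5\rho/2$ from the
two preparatory visits, and at distance $\sqrt2\rho$ from the other queries. Since
$\sqrt5/2<6/5<\sqrt2$, at the end of each query the first special expert predicts
$\alpha$ and the second predicts $\alpha'$. Truncation has no effect, because
$v/\sqrt{\eta_n}\le\min\{\beta_n,\ell\}$.

A \emph{round} prepares one new site of each type and then alternates their
queries, starting with the first type. This produces $j$ pairs of queries. After
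time $n$ we append $\lfloor cn\eta_n/j\rfloor$ rounds, ending at time $m'$. Then
$m'-n=O(n\eta_n)=o(n)$. By \eqref{mono}, $n/t\le\eta_t/\eta_n\le1$, so
$\eta_t/\eta_n\to1$ uniformly for $n<t\le m'$.

In each round, the preparatory visits cost each special expert at most
$10v^2/\eta_n$, and their squared responses sum to at most the same amount. Each
pair of queries costs each special expert $(u^2+v^2)/\eta_n$. By \eqref{cG}, for
large $n$ their cumulative losses stay below $(1-\eps)n$ up to time $m'$. Relative
to either special expert, the experts of $I$ thus have total weight at most
$(4/\pi)e^{-\eta_t(\eps n-o(n))}$ at any time $t\in(n,m']$. The experts not yet
assigned have total relative weight at most
\[
4e^{-n\eta_n+(1-\eps)n\eta_t}\le4e^{-\eps n\eta_n},
\]
whatever radii they receive later. Both bounds tend to $0$, and for large $n$ all
predictions are bounded by $2v/\sqrt{\eta_n}$ in absolute value.

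The special experts have equal weights before each pair of queries. After its
first query, the one that predicted $u/\sqrt{\eta_n}$ holds a fraction
$\vartheta+o(1)$ of their joint weight, and it next predicts $v/\sqrt{\eta_n}$.
Consequently, uniformly over the pairs, the two values of $\sqrt{\eta_n}\,g_t$ at
the ends of the queries are
\[
\frac{u+v}2+o(1)\qquad\text{and}\qquad\vartheta v+(1-\vartheta)u+o(1).
\]
There are $(c+o(1))n\eta_n$ pairs, so the loss of $g$ on them is $(cG+o(1))n$. Fix
$n=n_j$ so large that $m'-n\le n/j$ and
\begin{equation}\label{gap}
L_{m'}(g)\ge\frac{1+cG}2>1 .
\end{equation}
To end the stage, take the first unassigned expert in a fixed enumeration, and
give it both radii $1/j$ and half of the remaining prior mass.

\medskip\noindent\emph{Step 3: conclusion.} Every expert is eventually assigned,
and the prior weights sum to $1$. The radii given at stage $j$ are at most $1/j$.
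So we have defined a design. The rounds of stage $j$ occupy at most $n_j/j$ times,
and their squared responses sum to at most $10cv^2n_j/j$. Since
$n_{j+1}\ge2n_j$, we have $\sum_{i\le j}n_i/i=o(n_j)$. Hence the rounds occupy a
set of density zero and contribute $o(n)$ to $\sum_{t\le n}y_t^2$. Outside this
set, $y_t=\zeta_t$ and $x_t\to0$. The sequence is therefore typical for a process
with $L^*=1$, and \eqref{gap} shows that $\limsup L_n(g)>L^*$. \qed

\end{document}
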